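# BOUNDED KERNELS FOR VARIATIONAL-LIKE INEQUALITIES IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The merit function for variational-like inequalities was introduced for kernels that are additive and prelinear in the first argument. We show that every infinite-dimensional real Hilbert space carries such a kernel which is nonzero, bounded and uniformly continuous. Equivalently, the space is a disjoint union of translates of one bounded closed convex set with more than one point, and the translate through a point depends uniformly continuously on that point. For this kernel, the inequality is solvable without coercivity for every continuous monotone operator and every real-valued lower semicontinuous preinvex term. In contrast, an additive prelinear kernel that is locally Hölder continuous of order 1/2 is a shear of an orthogonal projection.

*Mathematics subject classification:* 49J40, 46B80, 52A07, 39B52.

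*Key words and phrases:* Variational-like inequalities, prelinear kernels, convex partitions, merit functions.

## 1. Introduction

A variational-like inequality is obtained from a variational inequality by replacing the difference $v-u$ with a kernel $\eta(v,u)$. These problems go back to Parida and Sen [15], and they are tied to the invex and preinvex functions of [1,8,18]. Noor [13, Theorems 3.1 and 4.1] developed an auxiliary principle and a merit function for them under two hypotheses: $\eta(u,v)=\eta(u,z)+\eta(z,v)$, and $\eta$ is prelinear in its first argument. We call such kernels *admissible*. They satisfy Condition C of Mohan and Neogy [12].

The evident admissible kernels are the *shears* defined below. For a shear, the problem splits into classical variational inequalities on parallel affine subspaces. It is natural to ask whether the two hypotheses allow any other continuous kernel.

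This turns out to be a geometric question. An admissible kernel amounts to a partition of the space into translates of one convex set, and it is continuous when the translate through $u$ depends continuously on $u$. The underlying functional equation is the decomposer equation, studied algebraically by Hooshmand and Haili [9]. The closest geometric results known to us concern tilings. Klee [10] partitioned certain nonseparable spaces $\ell^1(\kappa)$ into closed unit balls; see [11] for recent work on disjoint tilings. Preiss [16] tiled separable Hilbert space by convex bodies of uniformly comparable size. De Bernardi, Russo and Somaglia [5] tiled certain nonseparable Hilbert spaces by translates of one bounded convex body. In [5,16] the tiles may touch. In all these works they have interior points, which is impossible in a nontrivial continuous partition into translates (Remark 3.1).

Our main result, Theorem 4.1, is that every infinite-dimensional Hilbert space has a uniformly continuous partition into translates of an infinite-dimensional bounded closed convex set. The associated kernel is bounded and is not a shear. On the other hand, Theorem 3.1 shows that an admissible kernel with local modulus of continuity $\omega$ is a shear whenever $\int_0^1t\,\omega(t)^{-4}dt=\infty$. This covers the Lipschitz condition used in [13] and the Hölder condition of order 1/2. In Section 5 we draw the consequences for solvability and for the merit function.

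## 2. Formulation and Basic Results

Let $H$ be a real Hilbert space.

**DEFINITION 2.1.** A kernel $\eta:H\times H\to H$ is *admissible* if, for all $u,v,z\in H$ and $t\in[0,1]$,

$$\eta(u,v)=\eta(u,z)+\eta(z,v),\tag{2.1}$$

$$\eta(u+t\eta(v,u),z)=(1-t)\eta(u,z)+t\eta(v,z).\tag{2.2}$$

It is a *shear* if $\eta(v,u)=g(v)-g(u)$ with $g(u)=Pu+k(u-Pu)$, where $P$ is the orthogonal projection onto a closed subspace $V$ and $k:V^\perp\to V$ is any map.

Every shear is admissible. Its range is $V$, so a nonzero shear is unbounded.

**DEFINITION 2.2** [13,18]. A function $F:H\to\mathbb R$ is *preinvex* if $F(u+t\eta(v,u))\le(1-t)F(u)+tF(v)$ for all $u,v\in H$ and $t\in[0,1]$. An operator $T:H\to H$ is *$\eta$-monotone* if $\langle Tu-Tv,\eta(u,v)\rangle\ge0$ for all $u,v\in H$.

Given $T$ and a preinvex function $\varphi$, the variational-like inequality asks for $u\in H$ with

$$\langle Tu,\eta(v,u)\rangle+\varphi(v)-\varphi(u)\ge0\quad\text{for all }v\in H.\tag{2.3}$$

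**LEMMA 2.1.** *A kernel is admissible if and only if $\eta(v,u)=g(v)-g(u)$, where $g$ maps $H$ into a convex set $C\subset H$ and*

$$g(u-g(u)+c)=c\quad\text{for all }u\in H,\ c\in C.\tag{2.4}$$

*In this case the fibres of $r=I-g$ are the sets $z+C$, $z\in r(H)$.*

*Proof.* Identity (2.1) says that $\eta(v,u)=g(v)-g(u)$ with $g=\eta(\cdot,0)$. Then (2.2) reads

$$g\big(u+t(g(v)-g(u))\big)=(1-t)g(u)+tg(v).$$

Hence $C=g(H)$ is convex, and $t=1$ gives (2.4). Conversely, (2.4) with $c=(1-t)g(u)+tg(v)$ gives this identity. Finally, $u\in r(u)+C$, and (2.4) says that $r(r(u)+c)=r(u)$. ∎

We call the sets $z+C$ *tiles*. Subtracting the same vector from $g$ and $C$ preserves (2.4), so outside Section 4 we take $g(0)=0$. Then $g$ is a retraction onto $C$, and $C$ is closed if $\eta$ is continuous.

**LEMMA 2.2.** *For an admissible kernel, $F$ is preinvex if and only if $F=F\circ g$ and $F$ is convex on $C$.*

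*Proof.* Preinvexity with $t=1$ gives $F(r(u)+g(v))\le F(v)$. Taking $u=0$ yields $F(g(v))\le F(v)$, and taking $v=g(u)$ yields $F(u)\le F(g(u))$. On $C$ we have $\eta(v,u)=v-u$, so $F$ is convex there. The converse follows from the identity in the preceding proof. ∎

We shall use three known results.

**(K)** (Kirszbraun; see [2, Chapter 1].) A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.

**(R)** [3,14] There is a Lipschitz retraction of an infinite-dimensional Hilbert space onto its unit sphere.

**(G)** [17] For a separable Hilbert space $\Lambda$ and $\rho>0$, there is a map $\Gamma$ from $\Lambda$ into a separable Hilbert space with $\langle\Gamma(\lambda),\Gamma(\lambda')\rangle=\exp(-\|\lambda-\lambda'\|^2/\rho^2)$. In particular, $\Gamma$ is Lipschitz and its values are unit vectors.

## 3. Rigid Kernels

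In this section we give a condition on the modulus of continuity that leaves only the shears.

**THEOREM 3.1.** *Let $\omega$ be an increasing homeomorphism of $[0,\infty)$ with $\omega(t)\ge t$ on $[0,1]$ and*

$$\int_0^1\frac{t\,dt}{\omega(t)^4}=\infty.\tag{3.1}$$

*Let $\eta$ be admissible. If every point has a neighbourhood on which $\|\eta(v,u)\|\le L\,\omega(\|v-u\|)$ for some $L$, then $\eta$ is a shear. In particular, this applies to $\omega(t)=\sqrt t$.*

*Proof.* Fix $u\in H$ and such a neighbourhood $U$ of $u$, of diameter at most 1. Let $\psi$ be the inverse of $(L+1)\omega$. Then $\psi(\|r(p)-r(p')\|)\le\|p-p'\|$ on $U$. Writing $\psi(s)^2=\int_0^{\psi(s)}2t\,dt$ and changing the order of integration, we obtain from (3.1)

$$\int_0^1\psi(s)^2s^{-5}\,ds=\infty.\tag{3.2}$$

Let $d=c_1-c_2$ with $c_1,c_2\in C$, and put $c(t)=g(u+td)$ and $z(t)=r(u+td)$. For $0<h\le1/2$, write

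$$\Delta_-=z(t)-z(t-h),\qquad\Delta_+=z(t+h)-z(t).$$

Since $C$ is convex, the points

$$\begin{aligned}p&=u+(t-h)d+h\big(c_1-c(t-h)\big),\\ p'&=u+td+h\big(c_2-c(t)\big)+h\big(c(t+h)-c(t)\big)\end{aligned}$$

lie in $z(t-h)+C$ and $z(t)+C$, respectively. Moreover,

$$p'-p=h\big(c(t-h)-2c(t)+c(t+h)\big)=-h(\Delta_+-\Delta_-).$$

Both points lie in $U$ if $[t-h,t+h]$ is contained in a sufficiently small interval $J$ about 0. Using also the same argument for $-d$, we get

$$\psi\big(\max\{\|\Delta_-\|,\|\Delta_+\|\}\big)\le h\|\Delta_+-\Delta_-\|.\tag{3.3}$$

Suppose that $z$ has a nonzero increment on an interval $I_0\subset J$. Let $I_{k+1}$ be a half of $I_k$ on which the increment has the larger norm. Let $m_k$ be the norm of the increment on $I_k$, let $h_k$ be the length of $I_k$, and put $v_k=m_k/h_k$. Then $m_{k+1}\ge m_k/2>0$ and $m_k\to0$. The parallelogram law and (3.3) give

$$4m_{k+1}^2\ge m_k^2+\psi(m_{k+1})^2/h_{k+1}^2.$$

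Since $h_k=2h_{k+1}$, it follows that

$$\frac1{v_k^2}-\frac1{v_{k+1}^2}\ge\frac{v_{k+1}^2-v_k^2}{v_{k+1}^4}\ge\frac{\psi(m_{k+1})^2}{4m_{k+1}^4}.$$

Thus $\sum_k\psi(m_k)^2m_k^{-4}<\infty$. For all large $j$, the interval $[2^{-j},2^{-j+1})$ contains some $m_k$, and then

$$\int_{2^{-j-1}}^{2^{-j}}\psi(s)^2s^{-5}ds\le64\,\psi(m_k)^2m_k^{-4}.$$

Summing over $j$ contradicts (3.2).

So $z$ is constant near 0. Since $u$ was arbitrary, $z$ is constant on $\mathbb R$. This means that $g(u+td)=g(u)+td$ for all $u\in H$, $t\in\mathbb R$ and $d\in C-C$. Taking $u=0$ shows that $C$ is a closed subspace. If $P$ is the orthogonal projection onto it, then $g(u)=Pu+g(u-Pu)$. ∎

**REMARK 3.1.** Let $\eta$ be admissible and merely continuous.

(i) Suppose that $C-C$ is a neighbourhood of 0 in $V=\operatorname{span}C$. This holds if $\dim H<\infty$ or if $C$ has interior points. For $u'\in u+V$ near $u$ we have $r(u')-r(u)\in C-C$, so the two tiles meet and coincide. Hence $r$ is constant on cosets of $V$, $C=V$, and $\eta$ is a shear.

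(ii) If $C$ is compact, then $c\mapsto g(y+c)$ has a fixed point for every $y$, by Schauder's theorem. The retraction $r$ is then onto, and $\eta=0$.

## 4. Bounded Kernels

We now prove the main result.

**THEOREM 4.1.** *Let $H$ be infinite-dimensional. There are a closed convex set $C\subset H$ of diameter at most 1, with $C-C$ spanning a dense subspace, and a uniformly continuous map $g:H\to C$ satisfying (2.4).*

*Thus $\eta(v,u)=g(v)-g(u)$ is a bounded, uniformly continuous admissible kernel that is not a shear. The map $(z,c)\mapsto z+c$ is a uniform homeomorphism of $r(H)\times C$ onto $H$.*

We solve (2.4) approximately and improve the solution repeatedly, enlarging the space at each step. The idea of pushing tiles into unused directions comes from Klee [10]. Switching between functions on subsets of a probability space is a device from the theory of decomposable sets; see Fryszkowski [7].

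**DEFINITION 4.1.** A *model* $(X,C,g)$ consists of a separable Hilbert space $X$, a nonempty bounded closed convex set $C\subset X$ and a uniformly continuous map $g:X\to C$. Its *defect* is

$$\sup\{\|g(x-g(x)+c)-c\|:x\in X,\ c\in C\}.$$

For a probability space $\Omega$, let $X^\Omega=L^2(\Omega;X)$, and let $C^\Omega$ be the set of $C$-valued functions in it. Probability spaces are countably generated until the last step of the proof of Theorem 4.1.

If a map $F$ between subsets of Hilbert spaces is bounded and uniformly continuous, then so is $x\mapsto F\circ x$ in $L^2$. Indeed, for every $\beta>0$ there is $L$ with $\|F(y)-F(y')\|\le\beta+L\|y-y'\|$, and this inequality passes to $L^2$. In particular, $(X^\Omega,C^\Omega,x\mapsto g\circ x)$ is a model, which we call the *amplification* over $\Omega$. Amplification increases neither the diameter nor the defect.

Let $S$ be the unit sphere of the complex space $\ell^2_{\mathbb C}$. The first lemma gives a rule which stays close to $g$, but which nearly reproduces any translation vector that it has produced before, provided that a phase is advanced.

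**LEMMA 4.1.** *Let $(X,C,g)$ be a model with $\operatorname{diam}C\le1$ and defect at most $\varepsilon$, where $\varepsilon>0$. Let $0<\alpha<1$, and put $J\xi=e^{2\pi i\alpha^2}\xi$. There are a probability space $\Omega$ and a uniformly continuous map $\Theta:X^\Omega\times C^\Omega\times S\to C^\Omega$ such that, for all $(x,a,\xi)$:*

(a) *$\|\Theta(x,a,\xi)-g\circ x\|\le3\varepsilon$;*

(b) *if $y=x-\Theta(x,a,\xi)$, then $\|\Theta(y+c,c,J\xi)-c\|\le\alpha$ for every $c\in C^\Omega$.*

*Proof.* Put $\kappa=\alpha^2$ and $I=[0,1]$. The function

$$f(y)=\Big(\sup_{c\in C}\|g(y+c)-c\|-\varepsilon\Big)_+$$

is bounded and uniformly continuous on $X$, and it vanishes at every point $x-g(x)$. For $y\in X^I$ put $F(y)=\|f\circ y\|_{L^2(I)}$.

Given $x\in X^I$, $a\in C^I$ and $s\in[0,1]$, let $\ell$ be the point of $[0,1]$ nearest to $(F(x-a)/\varepsilon-s)/\kappa$. Define $\Theta_0(x,a,s)\in C^I$ to be $g\circ x$ on $[0,\ell)$ and $a$ on $[\ell,1]$. Replacing $\ell$ by $\ell'$ changes this function by at most $|\ell-\ell'|^{1/2}$ in norm, so $\Theta_0$ is uniformly continuous. Clearly

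$$F(x-a)\le\varepsilon s\quad\Longrightarrow\quad\Theta_0(x,a,s)=a.\tag{4.1}$$

In all cases,

$$F\big(x-\Theta_0(x,a,s)\big)\le\varepsilon(s+\kappa).\tag{4.2}$$

Indeed, the left side is zero if $\ell=1$, and otherwise it is at most $F(x-a)<\varepsilon(s+\kappa)$. For $x_0\in X$ and $c\in C$ we have $\|g(x_0)-c\|\le\varepsilon+f(x_0-c)$. Hence (4.2) gives

$$\|\Theta_0(x,a,s)-g\circ x\|\le3\varepsilon.\tag{4.3}$$

Let $(\zeta_n)$ be independent standard complex Gaussian variables on a probability space $\Omega_0$. For $\xi\in S$, put $\zeta_\xi=\sum\xi_n\zeta_n$ and $s_\xi=(2\pi)^{-1}\arg\zeta_\xi\in[0,1)$. Each $\zeta_\xi$ is a standard complex Gaussian variable. So $s_\xi$ is uniformly distributed, and $s_{J\xi}=s_\xi+\kappa$ modulo 1.

The map $\xi\mapsto s_\xi$ is uniformly continuous into $L^2(\Omega_0)$. To see this, note that $\xi\mapsto\zeta_\xi$ is an isometry. The argument is bounded, and it is uniformly continuous outside the $\beta$-neighbourhood of the ray $[0,\infty)$. The probability that $\zeta_\xi$ lies in that neighbourhood is independent of $\xi$ and tends to zero with $\beta$.

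Let $\Omega=\Omega_0\times I$. Define $\Theta(x,a,\xi)=\Theta_0(x,a,s_\xi)$ pointwise on $\Omega_0$. This map is uniformly continuous, and (4.3) gives (a). In (b), on the set $\{s_\xi<1-\kappa\}$ we have $F(y)\le\varepsilon s_{J\xi}$ by (4.2). By (4.1), $\Theta(y+c,c,J\xi)=c$ on this set. Its complement has measure $\alpha^2$, which proves (b). ∎

The next lemma selects, in a uniformly continuous way, coordinates that a given vector hardly uses.

**LEMMA 4.2.** *Let $G$ be a Hilbert space, $W=\ell^2(G)$ and $\beta>0$. For $t\in W$, let $N(t)$ be the least $n\ge1$ with $\sum_{j\ge n}\|t_j\|^2<\beta^2$. There is a uniformly continuous map $t\mapsto(a_n(t))$ from $W$ into the unit sphere of $\ell^2$ such that $a_n(t)\ge0$ for all $n$, and $a_n(t)=0$ for $n<N(t)$.*

*Proof.* Put $N=N(t)$ and $Q_n=\beta^{-2}\sum_{j\ge n}\|t_j\|^2$. Define $a_n=0$ for $n<N$, $a_N=(1-Q_N)^{1/2}$, and $a_n=\|t_{n-1}\|/\beta$ for $n>N$. This is a unit vector.

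Let $\nu=\|t-t'\|/\beta<1$, use primes for the quantities attached to $t'$, and assume that $N'\le N$. Then $\sum_{n>N}(a_n-a_n')^2\le\nu^2$ and $|Q_N-Q_N'|\le2\nu$. The sum $\sum_{n<N}(a_n')^2$ is zero if $N'=N$. Otherwise $Q_{N-1}\ge1$, and this sum equals $1-Q'_{N-1}\le1-(1-\nu)^2\le2\nu$. Consequently $(a_N-a_N')^2\le|a_N^2-(a_N')^2|\le4\nu$, and $\|a-a'\|^2\le7\nu$. ∎

We can now make the defect arbitrarily small, at a cost controlled by the old defect. Each approximate tile receives a tag recording its position. Far from a distinguished vertex of the tile, the tag can be read and Lemma 4.1(b) applies. Near that vertex, continuity is enough. We treat the intermediate range by running many copies of the rule at widely separated scales.

**LEMMA 4.3.** *Under the hypotheses of Lemma 4.1, there are a probability space $\Omega'$, a separable Hilbert space $W$ with closed unit ball $B_W$, and a model $(X^{\Omega'}\oplus W,C',g')$ of defect at most $3\alpha$, such that*

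$$C^{\Omega'}\times\{0\}\subset C'\subset C^{\Omega'}\times\alpha B_W,\tag{4.4}$$

$$\|g'(x,t)-(g\circ x,0)\|\le3\varepsilon+\alpha\quad\text{for all }(x,t).\tag{4.5}$$

*Proof. Step 1: constants.* Take $\Omega$ and $\Theta$ from Lemma 4.1, and regard $\mathcal P=X^\Omega\oplus\ell^2_{\mathbb C}$ as a real Hilbert space. Let $\Pi$ be the metric projection onto $C^\Omega$, and let $R:\ell^2_{\mathbb C}\to S$ be the retraction in (R). For $q=(a,\xi)\in\mathcal P$, put

$$\widetilde\Theta(x,q)=\Theta(x,\Pi a,R\xi),\qquad\widetilde J(q)=JR\xi.$$

Both maps are uniformly continuous. Choose $0<\delta\le\alpha$ such that

$$\|x-x'\|\le\delta,\ \|q-q'\|\le\delta\quad\Longrightarrow\quad\|\widetilde\Theta(x,q)-\widetilde\Theta(x',q')\|\le\alpha.\tag{4.6}$$

Fix an integer $M\ge\alpha^{-2}$. Starting from $\theta_1=1$, define for $1\le p\le M$

$$\gamma_p=\frac{\alpha\delta\theta_p}{4\sqrt M},\qquad\sigma_p=\frac{\delta\gamma_p}6,\qquad\theta_{p+1}=\sigma_p^2.$$

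The numbers $\theta_p$ decrease. Put $\beta=\alpha\theta_M/8$, and choose $0<\rho\le1$ with $\rho\sqrt{\log(2/\theta_M)}\le\delta/4$.

Let $\Omega'=\Omega\times\{1,\dots,M\}$, with the uniform measure on the second factor. Put $Y=X^{\Omega'}$ and $D=C^{\Omega'}$. An element $x\in Y$ has components $x_p\in X^\Omega$, and $\|x\|^2=M^{-1}\sum_p\|x_p\|^2$.

*Step 2: the set $C'$.* A *label* is a triple $\lambda=(y,c,\xi)\in Y\times D\times S^M$. We measure labels in the Hilbert norm given by

$$\|\lambda\|^2=\sum_p\big(\|y_p\|^2+\|c_p\|^2+\|\xi_p\|^2\big).$$

Take $\Gamma$ from (G), with values in a space $G$. Let $W=\ell^2(G)$, and take $(a_n)$ from Lemma 4.2. For a label $\lambda$ and $t\in W$, define the *tag*

$$\tau(\lambda,t)=\big(a_n(t)\Gamma(\lambda)\big)_{n\ge1}\in W.$$

Tags are unit vectors, depend uniformly continuously on $(\lambda,t)$, and satisfy

$$0\le\langle\tau(\lambda,t),\tau(\lambda',t')\rangle\le\exp(-\|\lambda-\lambda'\|^2/\rho^2).\tag{4.7}$$

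Let $C'$ be the closed convex hull of $D\times\{0\}$ and all points $(c,\alpha\tau(\lambda,t))$, where $\lambda=(y,c,\xi)$ is a label and $t\in W$. Then (4.4) holds. Every element of $C'$ has the form $(b,\alpha m)$, where $b\in D$, $\|m\|\le1$, and $\langle\tau,m\rangle\ge0$ for every tag $\tau$.

A *representation* of $v\in Y\oplus W$ consists of a label $\lambda=(y,c,\xi)$, a vector $t\in W$ and a point $(b,\alpha m)\in C'$ such that

$$v=(y+b,\ t-\alpha\tau+\alpha m),\qquad\tau=\tau(\lambda,t).$$

Its *depth* is $\theta=1-\langle\tau,m\rangle\in[0,1]$. We claim that

$$\|v-(y+c,t)\|^2=\|b-c\|^2+\alpha^2\|m-\tau\|^2\le4\theta.\tag{4.8}$$

The middle expression is continuous and convex in $(b,m)$, and $\theta$ is continuous and affine. So it suffices to check the points that generate $C'$. If $m=0$, the inequality is clear. If $(b,m)=(c',\tau(\lambda',t'))$, then $\|m-\tau\|^2=2\theta$. Moreover, (4.7) and $\|c-c'\|\le1$ give

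$$\theta\ge1-\exp(-\|c-c'\|^2)\ge\tfrac12\|c-c'\|^2.$$

This proves (4.8).

*Step 3: reading the tags.* Fix $p\le M$. We construct a $(3/\gamma_p)$-Lipschitz map $\Phi_p:Y\oplus W\to\mathcal P$ such that

$$\|\Phi_p(v)-(b_p,\xi_p)\|\le\delta\tag{4.9}$$

for every representation of $v$ of depth at least $\theta_p$.

Consider two such representations, of points $v,v'$ with $\|v-v'\|\le\gamma_p$. By symmetry we may assume that $N(t)\ge N(t')$. The tag $\tau$ is supported on the indices $n\ge N(t)$, and on these indices both $t$ and $t'$ have norm less than $\beta$. Pairing $\tau$ with the $W$-component of $v'-v$, we get

$$\begin{aligned}\gamma_p&\ge\langle\tau,t'-t\rangle-\alpha\langle\tau,\tau'\rangle+\alpha\langle\tau,m'\rangle+\alpha\theta\\&\ge-2\beta-\alpha\langle\tau,\tau'\rangle+\alpha\theta_p.\end{aligned}$$

Both $\gamma_p$ and $2\beta$ are at most $\alpha\theta_p/4$. Hence $\langle\tau,\tau'\rangle\ge\theta_M/2$, and (4.7) gives $\|\lambda-\lambda'\|\le\delta/4$. Since $y+b$ is the $Y$-component of $v$, it follows that

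$$\|(b_p,\xi_p)-(b_p',\xi_p')\|\le\sqrt M\gamma_p+\|\lambda-\lambda'\|\le\delta/2.\tag{4.10}$$

Among the points having a representation of depth at least $\theta_p$, choose a maximal set $A$ with mutual distances at least $\sigma_p$. Fix one such representation for each $v\in A$, and put $\Phi_p(v)=(b_p,\xi_p)$.

At points of $A$ within distance $\gamma_p$, the values differ by at most $\delta/2=(3/\gamma_p)\sigma_p$. Any two values differ by at most $\sqrt5<3$. So $\Phi_p$ is $(3/\gamma_p)$-Lipschitz on $A$, and we extend it by (K). Every point with a representation of depth at least $\theta_p$ is within $\sigma_p\le\gamma_p$ of a point of $A$. Now (4.10) and the Lipschitz bound give (4.9).

*Step 4: the map $g'$.* For $w=(x,t)\in Y\oplus W$, define a label $\lambda(w)=(y(w),c(w),\xi(w))$ by

$$c_p(w)=\widetilde\Theta(x_p,\Phi_p(w)),\qquad\xi_p(w)=\widetilde J(\Phi_p(w)),\qquad y(w)=x-c(w).$$

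Put

$$g'(w)=\big(c(w),\ \alpha\tau(\lambda(w),t)\big)\in C'.$$

This map is uniformly continuous, and Lemma 4.1(a) gives (4.5).

To estimate the defect, let $(b,\alpha m)\in C'$ and $v=w-g'(w)+(b,\alpha m)$. Then $\lambda(w)$, $t$ and $(b,\alpha m)$ form a representation of $v$, and $(y(w)+c(w),t)=w$. Let $\theta$ be its depth. We compare $c_p(v)=\widetilde\Theta(y_p(w)+b_p,\Phi_p(v))$ with $b_p$.

Suppose that $\theta\ge\theta_p$. By (4.9) and (4.6), $c_p(v)$ is within $\alpha$ of $\Theta(y_p(w)+b_p,b_p,\xi_p(w))$. By Lemma 4.1(b) and the definitions of $y_p(w)$ and $\xi_p(w)$, the latter is within $\alpha$ of $b_p$. Thus $\|c_p(v)-b_p\|\le2\alpha$.

Suppose that $\theta<\theta_{p+1}$. By (4.8), $\|v-w\|\le2\sigma_p$. Therefore $\|\Phi_p(v)-\Phi_p(w)\|\le\delta$ and

$$\|(y_p(w)+b_p)-x_p\|=\|b_p-c_p(w)\|\le2\sqrt M\sigma_p\le\delta.$$

By (4.6), $\|c_p(v)-c_p(w)\|\le\alpha$. Again $\|c_p(v)-b_p\|\le2\alpha$.

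At most one index $p$ satisfies $\theta_{p+1}\le\theta<\theta_p$, and for it $\|c_p(v)-b_p\|\le1$. Consequently

$$\|c(v)-b\|^2\le4\alpha^2+M^{-1}\le5\alpha^2.$$

The $W$-components of $g'(v)$ and $(b,\alpha m)$ differ by at most $2\alpha$. Hence $\|g'(v)-(b,\alpha m)\|\le3\alpha$. ∎

*Proof of Theorem 4.1.* Put $\alpha_k=2^{-k-2}$. Start with $X_0=\mathbb R$, $C_0=[0,1/2]$ and $g_0=0$. This model has defect at most $3\alpha_0$.

For $k\ge1$, apply Lemma 4.3 with $\varepsilon=3\alpha_{k-1}$ and $\alpha=\alpha_k$. We obtain models $(X_k,C_k,g_k)$ of defect at most $3\alpha_k$, with $X_k=X_{k-1}^{\Omega_k}\oplus W_k$. The induction can continue because (4.4) gives

$$\operatorname{diam}C_k\le\tfrac12+2\sum_{j\ge1}\alpha_j=1.$$

Let $(\widehat X_k,\widehat C_k,\widehat g_k)$ be the amplification of the $k$-th model over $\prod_{j>k}\Omega_j$. Fubini's theorem identifies $\widehat X_{k-1}$ with a closed subspace of $\widehat X_k$, and $\widehat C_{k-1}\subset\widehat C_k$ by (4.4). Let $\widehat X$ be the completion of $\bigcup\widehat X_k$, and let $C$ be the closure of $\bigcup\widehat C_k$. Then $C$ is convex and has diameter at most 1.

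Let $P_k$ be the orthogonal projection of $\widehat X$ onto $\widehat X_k$, and put $f_k=\widehat g_k\circ P_k$. These maps are uniformly continuous, and (4.5) gives

$$\sup_u\|f_k(u)-f_{k-1}(u)\|\le9\alpha_{k-1}+\alpha_k.$$

So they converge uniformly to a uniformly continuous map $g:\widehat X\to C$. For $u\in\widehat X$, $c\in\widehat C_j$ and $k\ge j$, the defect bound at $P_ku$ gives

$$\|f_k(u-f_k(u)+c)-c\|\le3\alpha_k.$$

Letting $k\to\infty$ proves (2.4) for $c\in\widehat C_j$, and by continuity for all $c\in C$.

Restrict $g$ to the closed linear span $H_0$ of $C$. This space is separable. It is infinite-dimensional, because $\widehat C_0$ consists of all measurable $[0,1/2]$-valued functions on a nonatomic probability space. Since $0\in C$, the theorem follows for separable $H$.

A general $H$, with an orthonormal basis indexed by an infinite set $K$, is isometric to $L^2(\{0,1\}^K;H_0)$, where $\{0,1\}^K$ carries the fair product measure. Amplification over this space preserves (2.4), uniform continuity, the diameter bound and the density of the span. ∎

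## 5. Solvability and Merit Functions

We now return to (2.3). By Lemmas 2.1 and 2.2, a point $z+c$ of the tile $z+C$ is a solution if and only if

$$\langle T(z+c),c'-c\rangle+\varphi(c')-\varphi(c)\ge0\quad\text{for all }c'\in C.\tag{5.1}$$

**THEOREM 5.1.** *For a continuous admissible kernel, the following are equivalent.*

(i) *The kernel is bounded.*

(ii) *Every tile contains a solution of (2.3) whenever $T$ is continuous and either monotone or $\eta$-monotone, and $\varphi:H\to\mathbb R$ is lower semicontinuous and preinvex.*

(iii) *Problem (2.3) has a solution for $\varphi=0$ and every constant operator $T$.*

*A nonzero continuous admissible kernel with these properties exists if and only if $\dim H=\infty$. It can then be chosen uniformly continuous, but it cannot be locally Hölder continuous of order 1/2.*

*Proof.* We use the following case of [4, Theorem 1]. Let $C$ be a nonempty bounded closed convex subset of $H$, let $A:C\to H$ be continuous and monotone, and let $f:C\to\mathbb R$ be convex and lower semicontinuous. Then some $c\in C$ satisfies $\langle Ac,c'-c\rangle+f(c')-f(c)\ge0$ for all $c'\in C$.

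On a tile we have $\eta(v,u)=v-u$, so either monotonicity hypothesis makes $c\mapsto T(z+c)$ monotone on $C$. Thus (i) implies (ii), by (5.1). Clearly (ii) implies (iii). If (iii) holds, every continuous linear functional attains its minimum on $C$, so $C$ is bounded by the uniform boundedness principle.

The last assertions follow from Theorem 4.1, Remark 3.1(i) and Theorem 3.1, since nonzero shears are unbounded. ∎

For a differentiable preinvex function $E$, the merit function of [13, (4.1)–(4.2)] is

$$\Psi(u)=\sup_{w\in H}\{\langle Tu,\eta(u,w)\rangle+\varphi(u)-\varphi(w)-B(w,u)\},$$

where $B(w,u)=E(w)-E(u)-\langle E'(u),\eta(w,u)\rangle$. For bounded kernels, the regularizing term $B$ disappears under a mild condition on $E$.

**THEOREM 5.2.** *Let $\eta$ be bounded, continuous and admissible. Every Fréchet differentiable preinvex function $E$ that is bounded on bounded sets is constant. For such $E$ and a lower semicontinuous preinvex $\varphi:H\to\mathbb R$, the merit function is finite and equals*

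$$\Psi(u)=\max_{c\in C}\{\langle Tu,g(u)-c\rangle+\varphi(g(u))-\varphi(c)\}.$$

*Proof.* By Lemma 2.2, $E=E\circ g$, so $E$ is bounded on $H$. Ekeland's principle [6] gives points $u_n$ with $E(u_n)\to\sup E$ and $E'(u_n)\to0$. Differentiating the preinvexity inequality at $t=0$, we get for every $v$

$$E(v)\ge E(u_n)+\langle E'(u_n),\eta(v,u_n)\rangle.$$

Since $\eta$ is bounded, the right side tends to $\sup E$. Thus $E$ is constant and $B=0$. The formula follows from Lemma 2.2, and the maximum is attained because $C$ is weakly compact. ∎

**REMARK 5.1.** The kernel of Theorem 4.1 still has many preinvex functions. For each $p\ne0$, the function $\langle p,g(\cdot)\rangle$ is preinvex, bounded, uniformly continuous and nonconstant. For a shear, every bounded preinvex function is constant, by Lemma 2.2.

**REMARK 5.2.** We do not know whether the integral test (3.1) is sharp. Our construction gives no Hölder estimate, and we leave open whether an admissible kernel other than a shear can be Hölder continuous of some order less than 1/2.
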